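# Rethinking the Proofs of Two Guarantees for Class-Imbalanced Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Xu (2020) support semi-supervised and self-supervised learning under class imbalance with two high-probability guarantees in Gaussian models. We give shorter, self-contained proofs of both. (1) The semi-supervised guarantee follows from one bound on a second derivative, without decomposing the estimator. (2) The self-supervised guarantee follows from one rescaling of the Gaussian integral and a margin argument that treats both classes and all tolerances together. Neither proof quotes a concentration inequality beyond Markov's. Both give stronger bounds, from which we recover the original statements with their exact constants.

## 1 Introduction

When some classes are rare, labels both inform a classifier and bias it. Yang and Xu [1] study the two effects in Gaussian models. Their Theorem 1 shows that a threshold estimated from pseudo-labeled data concentrates around the Bayes threshold plus an explicit bias. Their Theorem 3 shows that a label-free quadratic feature gives an error exponentially small in the dimension, in a model where linear rules on raw inputs fail (their Theorem 2). They do not single out one main theorem, so we prove all three and keep their numbering.

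The original proofs of Theorems 1 and 3 use standard tools, but they divide the error into pieces and estimate each piece with a quoted inequality. The first statement therefore has three failure terms, and the second has two regimes. This suggests a question:

<p align="center"><i>How much of this case-by-case analysis do the guarantees need?</i></p>

For pseudo-labeling, none is needed. Label noise and Gaussian noise enter a single log-moment generating function, whose second derivative is bounded by inspection.

For self-supervision, a test point is classified correctly whenever its feature is close to its own class mean. A two-sided deviation bound thus handles both classes at once. The usual two-sided bound has a prefactor 2, which would be too weak to give the theorem this way. Rescaling the Gaussian integral gives prefactor 1, with one exponent for deviations of every size.

**Contributions.** **(i)** We prove Theorem 1 in one Chernoff argument. The failure probability is a single term, with at least three times the exponent of the dominant original term. **(ii)** We prove Theorem 3 directly from the Gaussian density, with no sub-exponential theory, no parameter optimization, and no separate calculation for each class. **(iii)** The latter proof also halves the prefactors in the failure probability and relaxes $\beta>3$ to $\beta>1$. The underlying techniques are classical and are credited in Section 5.

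## 2 The Guarantee for Unlabeled Data

### 2.1 Model and Statement

The two classes are equally likely and have laws $\mathcal N(\mu_1,\sigma^2)$ and $\mathcal N(\mu_2,\sigma^2)$, with $D=\mu_1-\mu_2>0$. The Bayes threshold is $(\mu_1+\mu_2)/2$. A base classifier gives pseudo-label $+1$ to $\tilde n_+\ge1$ points and pseudo-label $-1$ to $\tilde n_-\ge1$ points. These labels are correct with probabilities $p$ and $q$, respectively. In the model of [1], the points are independent with laws

$$
\tilde X_i^+\sim p\,\mathcal N(\mu_1,\sigma^2)+(1-p)\,\mathcal N(\mu_2,\sigma^2),\qquad
\tilde X_i^-\sim (1-q)\,\mathcal N(\mu_1,\sigma^2)+q\,\mathcal N(\mu_2,\sigma^2),
$$

where the sums denote mixtures. Put

$$
\Delta=p-q,\qquad m=\frac{\tilde n_+\tilde n_-}{\tilde n_++\tilde n_-},\qquad
\hat\theta=\frac1{2\tilde n_+}\sum_{i=1}^{\tilde n_+}\tilde X_i^++\frac1{2\tilde n_-}\sum_{i=1}^{\tilde n_-}\tilde X_i^- .
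$$

**Theorem 1.** *For every $\delta>0$,*

$$
\mathbb P\left(\Big|\hat\theta-\frac{\mu_1+\mu_2}2-\frac{\Delta D}2\Big|>\delta\right)\le 2\exp\left(-\frac{8m\delta^2}{4\sigma^2+D^2}\right). \tag{1}
$$

*In particular, as asserted in [1, Theorem 1], this probability is at most*

$$
2e^{-2m\delta^2/(9\sigma^2)}+2e^{-8\tilde n_+\delta^2/(9D^2)}+2e^{-8\tilde n_-\delta^2/(9D^2)}. \tag{2}
$$

The proof is in Appendix A.

**Interpretation.** (1) *The accuracy gap determines the bias.* The centering in Eq. (1) is exactly $\mathbb E\hat\theta$. (2) *One effective sample size controls the fluctuations.* The counts enter Eq. (1) only through $m$, which lies between half the smaller count and the smaller count.

## 3 A Closer Look at the Three Failure Terms

**Where They Come From.** The proof in [1] writes $\hat\theta-\mathbb E\hat\theta=S_0+S_++S_-$, where $S_0$ is Gaussian and $S_\pm$ are centered, scaled Bernoulli sums. It allows each part an error of $\delta/3$, applies a Gaussian tail bound once and Hoeffding's inequality twice, and recombines the parts by the triangle inequality and a union bound. Each quoted inequality is itself normally proved by a Chernoff argument. Appendix A runs that argument once, on $\hat\theta$ itself.

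**The Role of Independence.** Independence is implicit in [1], whose proof uses it only within each of the three sums. Our method gives Eq. (2) under that weaker reading too. The calculation in Appendix A, with $D=0$ or $\sigma=0$, gives $\mathbb Ee^{\lambda S_j}\le e^{v_j\lambda^2/2}$ for the numbers $v_j$ defined there. With $v_*=\max_jv_j$, convexity yields

$$
\mathbb Ee^{\lambda(S_0+S_++S_-)}\le\tfrac13\sum_j\mathbb Ee^{3\lambda S_j}\le e^{9v_*\lambda^2/2}.
$$

Markov's inequality at $\lambda=\pm\delta/(9v_*)$ then bounds the failure probability by $2e^{-\delta^2/(18v_*)}$, the largest term of Eq. (2).

## 4 The Guarantee for Self-Supervision

### 4.1 Model and Statements

Let $Y=\pm1$ with probabilities $p_\pm$, where $p_-\ge1/2$. Given $Y=+1$, the input is $X\sim\mathcal N(0,\sigma_1^2\mathbf I_d)$. Given $Y=-1$, it is $X\sim\mathcal N(0,\beta\sigma_1^2\mathbf I_d)$. We allow any $\beta>1$, whereas [1] assumes $\beta>3$. Write $\mathrm{err}_f=\mathbb P(f(X)\ne Y)$ for the error of a fixed classifier on a fresh example.

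The baseline concerns raw inputs. We include its short original proof in Appendix B for completeness, and claim no simplification of it.

**Theorem 2** ([1]). *If $f(X)=\mathrm{sign}(\langle\theta,X\rangle+b)$ with $b>0$, then*

$$
\mathrm{err}_f=p_+\Phi\Big(-\frac b{\|\theta\|_2\sigma_1}\Big)+p_-\Phi\Big(\frac b{\|\theta\|_2\sqrt\beta\,\sigma_1}\Big)\ge\frac14,
$$

*where $\Phi$ is the standard normal distribution function and $b/0=+\infty$.*

Now suppose that self-supervision supplies the feature $Z=k_1\|X\|_2^2+k_2$, with $k_1,k_2>0$. The training set consists of independent examples, $N_+\ge1$ positive and $N_-\ge1$ negative, and we condition on their labels. Let $\bar Z_+$ and $\bar Z_-$ be the average features of the two classes. The classifier is

$$
f_{ss}(X)=\mathrm{sign}(b-Z),\qquad b=\tfrac12(\bar Z_++\bar Z_-).
$$

Throughout, let

$$
h(u)=\frac{u^2}{4(1+u)}.
$$

**Theorem 3.** *Let $0<\delta<\frac{\beta-1}{\beta+1}$ and $t=\frac12\big(\beta-1-(1+\beta)\delta\big)$. With probability at least $1-e^{-N_+d\,h(\delta)}-e^{-N_-d\,h(\delta)}$,*

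$$
\mathrm{err}_{f_{ss}}\le p_+e^{-d\,h(t)}+p_-e^{-d\,h(t/\beta)}. \tag{3}
$$

*In particular, as asserted in [1, Theorem 3], with probability at least $1-2e^{-N_-d\delta^2/8}-2e^{-N_+d\delta^2/8}$,*

$$
\mathrm{err}_{f_{ss}}\le p_-e^{-d(\beta-1-(1+\beta)\delta)^2/(32\beta^2)}+
\begin{cases}
p_+e^{-d(\beta-1-(1+\beta)\delta)^2/32},&\delta\ge\frac{\beta-3}{\beta+1},\\[4pt]
p_+e^{-d(\beta-1-(1+\beta)\delta)/16},&\delta<\frac{\beta-3}{\beta+1}.
\end{cases} \tag{4}
$$

The proof is in Appendix C.

**Interpretation.** (1) *The number $t$ is a margin.* In units where the class means are $1$ and $\beta$, the learned threshold lies between them and, with high probability, at least $t$ from each. (2) *The two regimes come from one formula.* They appear only when $h(t)$ is replaced by the lower bound $\min(t,t^2)/8$.

### 4.2 Comparison with the Original Proof

The proof in [1] quotes a two-regime tail inequality for sub-exponential sums, together with the sub-exponential parameters of a squared Gaussian. After locating the threshold, it computes a lower tail for the negative class and an upper tail for the positive class, and splits the latter according to $\delta$.

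We keep the plan of first locating the threshold by a union bound over the two training averages. One change of variables replaces both quoted facts, and one margin observation replaces the test-error calculations.

## 5 Related Work

**Imbalanced Learning.** The models, the estimators, Theorem 2, and Eqs. (2) and (4) are due to Yang and Xu [1]. Theirs are the only earlier proofs of these statements that we know, so we use them for comparison. Oymak and Gulcu [2] analyze self-training in Gaussian mixtures, and Liu et al. [3] study self-supervision under imbalance. Those works prove different statements.

**Concentration for Mixtures.** Appendix A uses Chernoff's method [4] and the second-derivative calculation behind Hoeffding's lemma [5]. The resulting moment generating function bound for a mixture is known. Chafaï and Malrieu [6] develop such bounds in general and discuss two Gaussians of equal variance in their Remark 3.4.

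**Chi-Square Tails.** The sub-exponential approach used in [1] is presented in [7, Chapter 2], and Laurent and Massart [8] give another standard bound. The factor $(xe^{1-x})^{n/2}$ in Appendix C is the classical Chernoff bound, familiar from Dasgupta and Gupta [9]. For the exponent $h$, see also Ghosh [10]. Our rescaling is a case of the likelihood-ratio method, which Chen [11] develops for exponential families. It is the scale analogue of the familiar proof of $1-\Phi(u)\le\frac12e^{-u^2/2}$, $u\ge0$, by translation. Harremoës [12] gives finer comparisons for gamma tails. We claim no priority for Lemma 1 below. Our contribution is its use to shorten the classification argument.

## 6 Conclusion

Each of the two guarantees of Yang and Xu reduces to one elementary calculation: a second derivative for pseudo-labeling, and a change of scale for self-supervision. Doing these calculations directly shortens the proofs and improves the bounds.

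## Broader Impact

This note introduces no new learning method, but it may make the guarantees easier to teach and to check. They remain statements about idealized models. In particular, the mixture law of the pseudo-labeled points and the form of the learned feature are assumptions, which a deployed system need not satisfy.

## References

[1] Y. Yang and Z. Xu. Rethinking the value of labels for improving class-imbalanced learning. *NeurIPS*, 2020. arXiv:2006.07529.

[2] S. Oymak and T. C. Gulcu. Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006, 2020.

[3] H. Liu, J. Z. HaoChen, A. Gaidon, and T. Ma. Self-supervised learning is more robust to dataset imbalance. arXiv:2110.05025, 2021.

[4] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23, 1952.

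[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[6] D. Chafaï and F. Malrieu. On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities. arXiv:0805.0987, 2008.

[7] M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

[8] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 2000.

[9] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22, 2003.

[10] M. Ghosh. Exponential tail bounds for chisquared random variables. *Journal of Statistical Theory and Practice*, 15, 2021.

[11] X. Chen. New probabilistic inequalities from monotone likelihood ratio property. arXiv:1010.3682, 2010.

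[12] P. Harremoës. Bounds on tail probabilities in exponential families. arXiv:1601.05179, 2016.

# Appendices

## A Proof of Theorem 1

Since $\mathbb E\tilde X_i^+=\mu_2+pD$ and $\mathbb E\tilde X_i^-=\mu_1-qD$, we have $\mathbb E\hat\theta=(\mu_1+\mu_2+\Delta D)/2$. Each sample has log-moment generating function

$$
K(s)=\mu_2s+\tfrac12\sigma^2s^2+\log(1-a+ae^{Ds}),
$$

with $a=p$ or $a=1-q$. Writing $r=ae^{Ds}/(1-a+ae^{Ds})$, we get

$$
K''(s)=\sigma^2+D^2r(1-r)\le\sigma^2+D^2/4 .
$$

The estimator is a weighted sum of independent samples, and its squared weights add up to $1/(4m)$. Hence $L(\lambda)=\log\mathbb Ee^{\lambda(\hat\theta-\mathbb E\hat\theta)}$ satisfies

$$
L(0)=L'(0)=0,\qquad L''\le v:=\frac{\sigma^2+D^2/4}{4m}.
$$

So $L(\lambda)\le v\lambda^2/2$ for all real $\lambda$. Markov's inequality at $\lambda=\pm\delta/v$ gives $\mathbb P(|\hat\theta-\mathbb E\hat\theta|>\delta)\le2e^{-\delta^2/(2v)}$, which is Eq. (1).

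For Eq. (2), note that $v$ is the sum of $v_0=\sigma^2/(4m)$ and the two numbers $v_\pm=D^2/(16\tilde n_\pm)$. The three terms of Eq. (2) are exactly $2e^{-\delta^2/(18v_j)}$. Since $v\le3\max_jv_j$, the largest of them is already at least $2e^{-\delta^2/(2v)}$. ∎

## B Proof of Theorem 2

Given $Y=+1$ or $Y=-1$, the score $\langle\theta,X\rangle$ is a centered Gaussian with standard deviation $\|\theta\|_2\sigma_1$ or $\|\theta\|_2\sqrt\beta\,\sigma_1$, respectively. An error occurs when it is below $-b$ in the first case and above $-b$ in the second. This gives the formula, whose second term is at least $p_-/2\ge1/4$. ∎

## C Proof of Theorem 3

Write $W_n=\|G\|_2^2/n$, where $G\sim\mathcal N(0,\mathbf I_n)$.

**Lemma 1.** *For every $u>0$, we have $\mathbb P(|W_n-1|\ge u)\le e^{-n\,h(u)}$.*

*Proof.* The two tails are the events $\{W_n\in xA\}$ for $(x,A)=(1+u,[1,\infty))$ and $(x,A)=(1-u,[0,1])$. If $u\ge1$, the lower tail has probability zero and we omit it, so always $x>0$. Substituting $g=\sqrt x\,z$ in the Gaussian integral gives

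$$
\mathbb P(W_n\in xA)=\mathbb E\Big[x^{n/2}e^{-n(x-1)W_n/2}\,\mathbf 1_{\{W_n\in A\}}\Big]\le(xe^{1-x})^{n/2}\,\mathbb P(W_n\in A),
$$

because $(x-1)w\ge x-1$ for $w\in A$. For $x=1\pm u$,

$$
x-1-\log x=\int_0^u\frac{s\,ds}{1\pm s}\ge\frac{u^2}{2(1+u)}=2h(u).
$$

Each tail therefore has probability at most $e^{-nh(u)}\,\mathbb P(W_n\in A)$. Add these bounds and use $\mathbb P(W_n\ge1)+\mathbb P(W_n\le1)=1$. ∎

*Proof of the theorem.* An increasing affine change of the feature does not change $f_{ss}$, so we may take $Z=\|X\|_2^2/(d\sigma_1^2)$. Then $Z$ has the law of $cW_d$, where $c=1$ in the positive class and $c=\beta$ in the negative class. Likewise, $\bar Z_+$ and $\bar Z_-/\beta$ have the laws of $W_{N_+d}$ and $W_{N_-d}$.

By Lemma 1, both $\bar Z_+$ and $\bar Z_-/\beta$ are within $\delta$ of $1$, except with probability at most $e^{-N_+dh(\delta)}+e^{-N_-dh(\delta)}$. In that case,

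$$
1+t=\tfrac12(1+\beta)(1-\delta)\le b\le\tfrac12(1+\beta)(1+\delta)=\beta-t .
$$

Fix such a training set. A fresh point from the class with mean $c$ is classified correctly whenever $|Z-c|<t$. By Lemma 1, the error on that class is at most $\mathbb P(|W_d-1|\ge t/c)\le e^{-dh(t/c)}$. Averaging over the classes proves Eq. (3).

Finally, $1+u\le2\max(1,u)$ gives $h(u)\ge\min(u,u^2)/8$. Apply this at $u=\delta$, $t/\beta$ and $t$. The first two are less than $1$, and $t\le1$ exactly when $\delta\ge\frac{\beta-3}{\beta+1}$. This gives Eq. (4) with its stated probability. ∎
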